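\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\Wp}{W^{1,p(\cdot)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{cor*}{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Neural Networks in Variable Sobolev Spaces]{Neural Networks in Variable Sobolev Spaces:\\ Extra Inputs and the Lavrentiev Gap}
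\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks with Lipschitz activation functions need not be dense in a variable Sobolev space $\Wp(\Omega)$, because of the Lavrentiev phenomenon. We show that finitely many extra inputs remove this obstruction. Let $\Omega\subset\R^d$ be any bounded open set and $p$ any measurable exponent with finite essential supremum $p_+$. For a generic tuple $U$ of $2\lfloor p_+\rfloor+1$ bounded functions of the space, shallow networks with input $(x,U(x))$ are dense, for every locally Lipschitz non-polynomial activation. If $d\geq3$ and $p_+$ is not an integer, no smaller number works for all exponents with that supremum, at any depth. For $C^1$ activations, no finite number of bounded inputs works when $p$ is unbounded. For exponents $p>1$ that are constant on the cells of a finite triangulation, we give explicit inputs, and obtain dense networks of depth $O(d)$ with one singular activation and skip connections.
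\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The classical universal approximation theorems \cite{Cy,Ho,LLPS} say that networks with one hidden layer are dense among continuous functions on a compact set, in Lebesgue spaces, and in Sobolev spaces on regular bounded domains. Capel and Oc\'ariz \cite{CO} brought this question to variable Lebesgue spaces $\Lp(\Omega)$, where they found that universality is governed by a single condition, the boundedness of the exponent. Further density theorems with variable exponents appear in \cite{INST}. Non-compact domains and weighted spaces have been treated in \cite{vN,NS}.

One of the main uses of variable exponents is the study of energies such as $\int_\Omega|\nabla u|^{p(x)}\,dx$. To minimize them over networks, one needs density in the Sobolev space $\Wp(\Omega)$, and there boundedness of $p$ is not enough. Zhikov \cite{Zh86} found a two-valued exponent for which Lipschitz functions are not dense. The infimum of an energy over Lipschitz functions may then exceed its true minimum; the difference is called the \emph{Lavrentiev gap}. Balci, Diening and Surnachev \cite{BDS} showed that this can happen for uniformly continuous exponents, near any prescribed value larger than one, with singularities on Cantor sets. A ReLU or tanh network is Lipschitz, so neither width nor depth can close such a gap.

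The literature offers two kinds of response. The first is to impose conditions under which smooth functions are dense, such as log-H\"older continuity \cite{Zh95,DHHR} or monotonicity along cones \cite{ER}; see \cite{HO} for recent sharp conditions for non-standard growth. The second is to leave the energy space and use non-conforming or regularized schemes, as in \cite{BOS} and the references there. In a different direction, density of algebras generated by a family of functions has been studied in metric Sobolev spaces \cite{FSS}, and sequences of finite energy coordinates have been used for Dirichlet forms \cite{HT}. We know of no earlier theorem that generates $\Wp(\Omega)$ from finitely many functions for general exponents.

Here we solve the \textbf{problem of restoring universal approximation in $\Wp(\Omega)$ with no regularity assumption} on the bounded exponent or on the bounded open set. We give the network, in addition to $x$, the values of a few functions $U_1(x),\dots,U_k(x)$. These depend on the space, but not on the target, the accuracy or the activation. We prove that $k=2\lfloor p_+\rfloor+1$ always suffices. This number does not depend on the dimension; for example, three extra inputs are enough whenever $p_+<2$. It cannot be lowered in general when $d\geq3$ and $p_+\notin\N$. For piecewise constant exponents on a triangulation, we also construct extra inputs that are themselves computed by a network.

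The number $2N+1$ is that of the Menger--N\"obeling embedding theorem for $N$-dimensional spaces, with $\lfloor p_+\rfloor$ in the role of the dimension. Our use of Baire's theorem follows the category proof of that result \cite{HW} and Kahane's proof of Kolmogorov's superposition theorem \cite{Ka}. We also use the averaging over translated grids of Federer and Fleming \cite{FF}, whose counterpart for Sobolev maps is in \cite{HKL}. The new step is to store a Sobolev function supported on a small set in a perturbation of $U$ of small norm, from which it is recovered by taking a median. The lower bound combines Cantor contact sets, as in \cite{BDS}, with hyperbolic fillings, as in \cite{BP}.

Section \ref{sec:main} states the results and Section \ref{sec:prelim} collects the tools. The general approximation theorem is proved in Section \ref{sec:UA} and the lower bound in Section \ref{sec:neg}. Section \ref{sec:poly} contains the explicit construction.

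\section{Main results}\label{sec:main}

Throughout, $\Omega\subset\R^d$ is a nonempty bounded open set, $p:\Omega\to[1,\infty)$ is measurable and $p_+=\esssup p$. We write $W=\Wp(\Omega)$, and $W_b=W\cap L^\infty(\Omega)$ for the Banach space with norm $\|u\|_b=\|u\|_W+\|u\|_\infty$. For $U\in W_b^k$, let $H_\sigma(U)$ be the space of shallow networks with \emph{extra inputs} $U$:
\[
g(x)=\sum_{j=1}^M\alpha_j\,\sigma\big(w_j\cdot(x,U(x))+b_j\big),\qquad w_j\in\R^{d+k},\quad\alpha_j,b_j\in\R .
\]
Ordinary networks correspond to $k=0$. We say that \emph{Universal Approximation (UA)} holds with $U$ in the following case:
\begin{center}
$\boxed{\text{Each $u\in W$ is a limit, in the norm of $W$, of networks in $H_\sigma(U)$.}}$
\end{center}

Our principal result is Theorem \ref{thm:UA}.

\begin{theorem*}
Let $p$ be bounded and $k=2\lfloor p_+\rfloor+1$. There is a dense $G_\delta$ set of $U\in W_b^k$ with which UA holds for every locally Lipschitz non-polynomial $\sigma$.
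\end{theorem*}

For such $U$, every continuous functional on $W$ has the same infimum over $H_\sigma(U)$ as over $W$, so there is no Lavrentiev gap. We also recover the dichotomy of \cite{CO} for Sobolev spaces (Corollary \ref{cor:iff}).

\begin{cor*}
Let $\sigma\in C^1(\R)$ be non-polynomial. Then UA holds with some finite tuple of functions in $W_b$ if, and only if, $p$ is bounded.
\end{cor*}

The next statement, Theorem \ref{thm:lower}, allows any continuous function of the inputs. It therefore covers networks of any depth with continuous activations.

\begin{theorem*}
Let $d\geq3$, $\Omega=(-2,2)^d$, $1<a<\min\{d,q\}$, and let $N$ be an integer with $1\leq N<q<\infty$. There is an exponent with values $a$ and $q$ with the following property. If $U\in W^k$ and the functions of $W$ of the form $\Phi(x,U(x))$, with $\Phi$ continuous, are dense in $W$, then $k\geq2N+1$.
\end{theorem*}

Thus, for $d\geq3$ and non-integer $q>1$, the number of extra inputs needed in the worst case among exponents with $p_+=q$ is exactly $2\lfloor q\rfloor+1$. For an integer $q\geq2$ our results place it between $2q-1$ and $2q+1$. We do not determine the optimal number in the plane.

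The inputs of the first theorem come from a category argument. For the exponents that model polyhedral composite materials, Theorem \ref{thm:poly} and Corollary \ref{cor:deep} provide formulas, with a number of inputs that depends on the triangulation.

\begin{theorem*}
Let $\Omega$ be the interior of a finitely triangulated polyhedron in $\R^d$, $d\geq2$, and let $p>1$ be constant on each cell. Then UA holds, for every locally Lipschitz non-polynomial $\sigma$, with an explicit finite list of rational functions of the barycentric coordinates. Moreover, consider networks with input $x$ alone, depth $O(d)$, skip connections, and activation equal to $1/t$ for $t>0$ and to $0$ for $t\leq0$. Those that belong to $W$ are dense in $W$.
\end{theorem*}

\section{Preliminaries}\label{sec:prelim}

\subsection{Variable Sobolev spaces}

Set $\rho(f)=\int_\Omega|f|^{p(x)}dx$ and $\|f\|_{p(\cdot)}=\inf\{\lambda>0:\rho(f/\lambda)\leq1\}$. The space $W$ consists of the weakly differentiable $u$ for which $\|u\|_W=\|u\|_{p(\cdot)}+\|\nabla u\|_{p(\cdot)}$ is finite. It is a Banach space contained in $W^{1,1}(\Omega)$.

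When $p$ is bounded we use the following standard facts \cite{DHHR}. If $\rho(f)\leq1$, then $\rho(f)\leq\|f\|_{p(\cdot)}\leq\rho(f)^{1/p_+}$. Dominated convergence holds in $\Lp$, the space $W$ is separable, and the truncations of any $u\in W$ converge to $u$. In particular, $W_b$ is dense in $W$.

We also need the Lusin property of Sobolev functions \cite[Section 6.6]{EG}: a function in $W^{1,1}(\R^d)$ agrees with some $g\in C^1(\R^d)$ outside a set of arbitrarily small measure. Multiplying first by a cutoff function, we get the same conclusion for every $u\in W$.

\begin{ex}[Zhikov]
On $(-1,1)^2$, let $p=3$ where $x_1x_2>0$ and $p=3/2$ elsewhere. Let $u$ be a smooth function of the polar angle, equal to $1$ on the first quadrant and to $0$ on the third. Then $u\in W$. By Morrey's inequality, the limits at the origin from these two quadrants are continuous functionals on $W$. They agree on continuous functions and differ on $u$. Hence no network in the variable $x$ with continuous activations comes close to $u$.
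\end{ex}

\subsection{Neural networks with extra inputs}

\begin{defi}
For $U\in W_b^k$, let $M(U)$ be the closure in $W$ of $\{\Phi(x,U):\Phi\in C^1(\R^{d+k})\}$.
\end{defi}

The next lemma reduces UA to the identity $M(U)=W$. Its second part adapts the argument of \cite{LLPS}.

\begin{lemma}\label{lem:M}
Let $p$ be bounded and $U\in W_b^k$.
\begin{enumerate}
\item $M(U)$ is a vector lattice, and its bounded elements form an algebra.
\item If $\sigma$ is locally Lipschitz and not a polynomial, the closure of $H_\sigma(U)$ in $W$ is $M(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\psi\in C^1(\R)$ has bounded derivative, then $f\mapsto\psi(f)$ is continuous on $W$, by dominated convergence along subsequences. Hence it preserves $M(U)$. Taking $\psi(t)=\sqrt{t^2+\eps}$ and letting $\eps\to0$ gives absolute values. Taking $\psi(t)=t^2$ on the range of a bounded $f$ gives squares, and so products.

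(2) Let $f=w\cdot(x,U)$. The gradient of $f$ vanishes a.e.\ on the preimage of any null set, and $\nabla\psi(f)=\psi'(f)\nabla f$ for locally Lipschitz $\psi$. Thus the image of $|\nabla f|^{p(x)}dx$ under $f$ is a finite, compactly supported, absolutely continuous measure. It follows that $\psi_n(f)\to\psi(f)$ in $W$ whenever $\psi_n\to\psi$ in $W^{1,1}_{\rm loc}(\R)$ with locally uniformly bounded derivatives.

Applying this to mollifications of $\sigma$ gives $H_\sigma(U)\subset M(U)$. Applying it to Riemann sums for $\sigma*\phi$, with $\phi\in C_c^\infty(\R)$, gives $H_{\sigma*\phi}(U)\subset\overline{H_\sigma(U)}$. For each $n\geq0$ there are $\phi$ and $b$ with $(\sigma*\phi)^{(n)}(b)\neq0$, since $\sigma$ is not a polynomial. Differentiating $(\sigma*\phi)(tf+b)$ $n$ times at $t=0$ shows that $f^n\in\overline{H_\sigma(U)}$. Powers of linear forms span the polynomials, and these are dense in $C^1$ on every closed ball.
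\end{proof}

\section{Universal approximation in variable Sobolev spaces}\label{sec:UA}

\subsection{Case I: Bounded exponent}

Let $N=\lfloor p_+\rfloor$ and $k=2N+1$. Let $\tau$ be the $4$-periodic function with $\tau(t)=t$ on $[-1,1]$ and $\tau(t)=2-t$ on $[1,3]$. For $y\in\R^k$ define
\[
\mu(y)=\operatorname{median}\big(\tau(y_1),\dots,\tau(y_k)\big),\qquad \Delta(y)=1-|\mu(y)|\in[0,1].
\]
Both functions are $1$-Lipschitz and $4$-periodic in each variable. We first show that $\mu$ can be moved to any value in $[-1,1]$ along a bounded vector field with mild singularities.

\begin{lemma}\label{lem:median}
The following statements hold.
\begin{enumerate}
\item For $0<\eta\leq1$, the mean $I(\eta)$ of $\Delta^{-p_+}\id_{\{\Delta\leq\eta\}}$ over $[0,4]^k$ is finite, and $I(\eta)\to0$ as $\eta\to0$.
\item There is a map $\Xi:\{\Delta>0\}\to[-1,1]^k$, with local Lipschitz constant at most $C_k/\Delta$, such that
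\begin{equation}\label{eq:move}
\mu\big(y+t\,\Xi(y)\big)=\mu(y)+t\qquad\text{whenever }|\mu(y)+t|\leq1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $y$ is uniform in $[0,4]^k$, the numbers $\tau(y_i)$ are independent and uniform in $[-1,1]$. If $\Delta(y)<t$, then $N+1$ of them exceed $1-t$, or $N+1$ of them are below $-1+t$. This has probability at most $C_kt^{N+1}$, and $N+1>p_+$.

(2) For $|m|<1$ and $|\xi|\leq1$, let $\Lambda_m(\xi)=\min\big\{\frac{1+\xi}{1+m},\frac{1-\xi}{1-m}\big\}\in[0,1]$. Put
\[
\Xi_i(y)=\tau'(y_i)\,\Lambda_{\mu(y)}(\tau(y_i)).
\]
The last factor vanishes at the corners of $\tau$, so $\Xi_i$, defined as $0$ there, is continuous. Both partial derivatives of $\Lambda$ are bounded by $1/(1-|m|)$, which gives the Lipschitz estimate.

Let $m=\mu(y)$ and $|m+t|\leq1$. The function $h(\xi)=\xi+t\Lambda_m(\xi)$ is affine on $[-1,m]$ and on $[m,1]$, fixes $\pm1$, and sends $m$ to $m+t$. It is therefore a nondecreasing map of $[-1,1]$ into itself. Since $\tau$ maps each of its intervals of monotonicity isometrically onto $[-1,1]$, we have $\tau(y_i+t\Xi_i(y))=h(\tau(y_i))$ for every $i$. Medians commute with nondecreasing maps, and \eqref{eq:move} follows.
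\end{proof}

The next proposition is the core of the proof.

\begin{prop}\label{prop:encode}
Let $U\in W_b^k$, $u\in W_b$ and $\eps>0$. There is $U'\in W_b^k$ with $\|U'-U\|_b<\eps$ and $\dist(u,M(U'))<\eps$.
\end{prop}

\begin{proof}
Let $\kappa\in(0,1)$; it will be chosen in terms of $\eps$, $k$ and $p_+$ only.

\emph{Step 1: removing a smooth part.} By the Lusin property and Lemma \ref{lem:median}(1), there are $g\in C^1(\R^d)$ and $\eta\in(0,1)$ such that $v=u-g\in W_b$ satisfies
\begin{equation}\label{eq:small}
I(1)\int_{\{v\neq0\}}|\nabla U|^{p(x)}dx+I(\eta)\int_\Omega|\nabla U|^{p(x)}dx<\kappa .
\end{equation}
No bound on the norm of $g$ or $v$ is needed. Choose $h>0$ so that $v_h=\operatorname{sign}(v)(|v|-h)_+$ satisfies $\|v-v_h\|_W<\eps$, and set $\delta=\eta/(1+\|v\|_\infty)$. Since $g\in M(U')$ for every $U'$, it is enough to arrange that $v_h\in M(U')$.

\emph{Step 2: choosing a grid.} Fix $n\in\N$. For $z\in[0,4]^k$ let
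\[
Y=nU+z,\qquad B=\{v\neq0\}\cup\{\Delta(Y)\leq\eta\}\subset\Omega .
\]
We have $\Delta^{-p(x)}\leq\Delta^{-p_+}$. By periodicity and Fubini's theorem, for almost every $z$ we have $\Delta(Y)>0$ a.e.\ and $|\nabla U|/\Delta(Y)\in\Lp$. For the same reason, the mean over $z$ of $\rho(\id_B|\nabla U|/\Delta(Y))$ is at most the left side of \eqref{eq:small}. We can thus fix $z$ with the two preceding properties and with
\begin{equation}\label{eq:goodz}
\big\|\id_B|\nabla U|/\Delta(Y)\big\|_{p(\cdot)}\leq\kappa^{1/p_+}.
\end{equation}

We claim that $\Xi(Y)\in W_b^k$ and
\begin{equation}\label{eq:gradXi}
|\nabla(\Xi(Y))|\leq C_k\,n|\nabla U|/\Delta(Y).
\end{equation}
Indeed, $\Xi^l=\min\{1,(l\Delta-1)_+\}\,\Xi$ is Lipschitz on $\R^k$, and its local Lipschitz constant is at most $C_k/\Delta$ uniformly in $l$. So $\Xi^l(Y)$ belongs to $W_b^k$ and satisfies \eqref{eq:gradXi}. It equals $\Xi(Y)$ where $\Delta(Y)\geq2/l$. At almost every point, these functions and their gradients are therefore eventually independent of $l$. Dominated convergence proves the claim.

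\emph{Step 3: storing and recovering $v_h$.} Let $\chi$ be the nearest point projection of $\R$ onto $[-1+\eta,1-\eta]$. Define
\[
s=\chi\big(\mu(Y)+2v/h\big)+\delta v_h,\qquad t=s-\mu(Y),\qquad U'=U+\tfrac1n\,t\,\Xi(Y).
\]
Then $U'\in W_b^k$ and $|s|\leq1$. By \eqref{eq:move},
\[
\mu(nU'+z)=s .
\]
On a bounded set, $\mu$ is obtained from affine functions by finitely many linear and lattice operations. Hence $s\in M(U')$ by Lemma \ref{lem:M}(1).

Where $|v|\leq h$, we have $v_h=0$ and $s=\chi(s)$. Where $v>h$, we have $\mu(Y)+2v/h>1$, so $s=1-\eta+\delta v_h$ with $v_h>0$. The case $v<-h$ is symmetric. Consequently
\[
v_h=\delta^{-1}\big(s-\chi(s)\big)\in M(U').
\]

\emph{Step 4: the size of the perturbation.} Since $|t|\leq2$, we have $|U'-U|\leq2\sqrt k/n$. Outside $B$ we have $v=0$ and $|\mu(Y)|<1-\eta$. So $t=0$ there, and $\nabla t=0$ a.e.\ there. Also $|\nabla t|\leq2n|\nabla U|+(2/h+\delta)|\nabla v|$. Together with \eqref{eq:gradXi}, this yields
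\[
|\nabla(U'-U)|\leq C_k\,\id_B\frac{|\nabla U|}{\Delta(Y)}+\frac{C_k(2/h+\delta)}{n}\,|\nabla v| .
\]
By \eqref{eq:goodz}, $\|U'-U\|_b\leq C_k\kappa^{1/p_+}+C'/n$, where $C'$ does not depend on $n$. It remains to choose $\kappa$ with $C_k\kappa^{1/p_+}<\eps/2$ before Step 1, and $n>2C'/\eps$ before Step 2.
\end{proof}

\begin{theorem}\label{thm:UA}
Let $\Omega\subset\R^d$ be bounded and open, let $p$ be a bounded measurable exponent, and let $k=2\lfloor p_+\rfloor+1$. Then $\{U\in W_b^k:M(U)=W\}$ is a dense $G_\delta$ subset of $W_b^k$. For every $U$ in this set and every locally Lipschitz non-polynomial $\sigma$, the space $H_\sigma(U)$ is dense in $\Wp(\Omega)$.
\end{theorem}

\begin{proof}
Let $(u_j)\subset W_b$ be dense in $W$. The set in question is the intersection of the sets
\[
G_{j,l}=\{U\in W_b^k:\dist(u_j,M(U))<1/l\},\qquad j,l\geq1 .
\]
Each of them is open, because $U\mapsto\Phi(x,U)$ is continuous from $W_b^k$ to $W$ for fixed $\Phi\in C^1$. Each is dense by Proposition \ref{prop:encode}. Baire's theorem and Lemma \ref{lem:M}(2) finish the proof.
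\end{proof}

\subsection{Case II: Unbounded exponent}

As in \cite{CO}, the obstruction is separability. Here it has to be checked on gradients.

\begin{lemma}\label{lem:nonsep}
If $p_+=\infty$, then $W$ is not separable.
\end{lemma}

\begin{proof}
Choose distinct density points $x_n\in\Omega$ of the sets $\{p\geq n\}$. Passing to a subsequence, we may assume that they converge to a point different from all of them. We can then choose disjoint balls $B_n=B(x_n,r_n)\Subset\Omega$ with $r_n\leq1$, $|B_n|\leq1$ and
\[
|B_n\cap\{p<n\}|\leq2^{-n}|B_n\cap\{p\geq n\}| .
\]
Let $c_n=1/\|\id_{B_n}\|_{p(\cdot)}\geq1$ and $f_n=c_n(r_n-|x-x_n|)_+$. Then $|f_n|\leq|\nabla f_n|=c_n\id_{B_n}$, $\|\nabla f_n\|_{p(\cdot)}=1$ and $\rho(\nabla f_n)\leq1$. In particular $c_n^n|B_n\cap\{p\geq n\}|\leq1$, so
\[
\rho(\nabla f_n/2)\leq c_n^n\,|B_n\cap\{p<n\}|+2^{-n}\rho(\nabla f_n)\leq2^{1-n}.
\]
Hence for each $A\subset\N$ the series $\sum_{n\in A}f_n$ converges in $W^{1,1}$ to an element of $W$. These uncountably many elements are at mutual distance at least $1$.
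\end{proof}

\begin{cor}\label{cor:iff}
Let $\Omega$ be bounded and open, and let $\sigma\in C^1(\R)$ be non-polynomial. There are $k$ and $U\in W_b^k$ such that $H_\sigma(U)$ is dense in $\Wp(\Omega)$ if, and only if, $p$ is bounded.
\end{cor}

\begin{proof}
One direction is Theorem \ref{thm:UA}. For the other, let $K$ be a closed ball containing the range of $(x,U)$. The map $\Phi\mapsto\Phi(x,U)$ is bounded from the separable space $C^1(K)$ to $W$, and its range contains $H_\sigma(U)$. Now apply Lemma \ref{lem:nonsep}.
\end{proof}

\section{Negative results: the number of inputs}\label{sec:neg}

In Zhikov's example, a function of $W$ has two values at one point. We now construct exponents for which it has, at almost every point of a Cantor set, a continuous family of values indexed by a given polyhedron. Extra inputs must then embed that polyhedron. In this section $d\geq3$, $\Omega=(-2,2)^d$, $q<\infty$ and $1<a<\min\{d,q\}$.

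\subsection{Weighted graphs inside a variable Sobolev space}

Consider a graph on the vertex set $\N$, with a weight $\kappa_e>0$ on each edge $e=\{i,j\}$. The energy of $f\in\R^\N$ is $\mathcal E(f)=\sum_e\kappa_e|f_i-f_j|^q$.

\begin{prop}\label{prop:graph}
For every such graph there is an open set $P\subset\Omega$ such that the following holds when $p=q$ on $P$ and $p=a$ elsewhere. There are a probability measure $\PP$, a random point $\pi\in\Omega$, and bounded linear maps $W\to L^q(\PP)$, $u\mapsto u_j$, for $j\in\N$, such that:
\begin{enumerate}
\item $\E\,\mathcal E\big((u_j)_j\big)\leq C\|u\|_W^q$.
\item For every bounded $f$ with $\mathcal E(f)<\infty$, some $u\in W$ has $u_j=f_j$ almost surely for all $j$.
\item If $U\in W^k$, $\Phi$ is continuous and $u=\Phi(x,U)\in W$, then $u_j=\Phi(\pi,U_j)$ almost surely. Here $U_j\in\R^k$ is defined componentwise.
\end{enumerate}
\end{prop}

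\begin{proof}
The set $P$ will consist of a branching wire for each vertex, and of thin tubes between wires for each edge. We write $x=(y,z)\in\R^{d-1}\times\R$.

\emph{Step 1: a tree.} Fix $\alpha$ with $\max\{0,d-q\}<\alpha<d-a$, and put $\beta=q-d+\alpha>0$. Define $r$ by $r^{-\alpha}=2^{d-1}$; then $r<1/2$. Under $\PP$, let $\omega=(c_0,c_1,\dots)$ have independent letters, uniform in $\{-1,1\}^{d-1}$. Each word $w=(c_0,\dots,c_{n-1})$ has probability $r^{n\alpha}$. Set
\[
y_w=(1-r)\sum_{m<n}r^mc_m,\qquad S_w(x)=(y_w,0)+r^nx .
\]
For fixed $n$, the cubes $y_w+r^n[-1,1]^{d-1}$ are disjoint. Take a smooth $\lambda:\R\to[0,1]$ equal to $1$ on $(-\infty,5/8]$ and to $0$ on $[3/4,\infty)$. The curves
\[
\gamma_\omega(z)=(1-r)\sum_{n\geq0}r^n\lambda(r^{-n}z)\,c_n,\qquad0\leq z\leq1,
\]
are uniformly Lipschitz. Let $w=\omega|n$ be the initial word of length $n$. For $r^{n+1}<z\leq r^n$ we have $\gamma_\omega(z)=y_w+(1-r)r^n\lambda(r^{-n}z)c_n$. On the interval $L_n=(\frac34r^n,\frac54r^n)$, $n\geq1$, we have $\gamma_\omega=y_w$. The intervals $L_n$ are disjoint. Put $\pi(\omega)=(\gamma_\omega(0),0)$. The range of $\pi$ is a compact set $K$ with $\mathcal H^{d-1}(K)=0$.

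For $D\subset B(0,r)\subset\R^{d-1}$, define
\begin{align*}
\Gamma(D)&=\{(\gamma_\omega(z)+z\theta,z):\omega\text{ arbitrary},\ \theta\in D,\ 0<z<1\},\\
Q(D)&=\{(z\theta,z):\theta\in D,\ \tfrac34<z<\tfrac54\},
\end{align*}
and let $Q=Q(B(0,r))$. If $z<\frac54r^n$, the point $\gamma_\omega(z)+z\theta$ lies in the cube of $\omega|n$, so it determines that word. This has two consequences. First, $S_w^{-1}(\Gamma(D))\cap Q=Q(D)$ for every nonempty word $w$. Second, $\Gamma(D)$ and $\Gamma(D')$ are disjoint unless $D-D'$ meets the finite union of lines $\mathcal L=\bigcup_{c,c'}\R(c-c')$, where $c,c'$ range over the letters.

\emph{Step 2: the wires.} Since $d-1\geq2$, there are orthonormal $\nu,\nu'\in\R^{d-1}$ with $\nu\notin\mathcal L$. Let $\theta_j=t_j\nu+t_j^2\nu'$, where $t_j=2^{-j}t$. For small $t>0$, we have $|\theta_j|<r/2$ and $\dist(\theta_i-\theta_j,\mathcal L)\geq c\max\{t_i,t_j\}$ for $i\neq j$, with $c>0$. Moreover, each $\theta_j$ is at positive distance from the convex hull of the others. We can therefore choose open balls $D_j$ centered at $\theta_j$, with radii tending to $0$, such that $2D_j\subset B(0,r)$, the sets $\Gamma(2D_j)$ are disjoint, and $4D_j$ misses the convex hull of the other centers. The segment $[\theta_i,\theta_j]$ does not contain $0$, so it is at positive distance from $\bigcup_{l\neq i,j}2D_l$.

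Let $R_j$ be the radius of $D_j$, and let $\zeta(t)=\min\{1,(2-t)_+\}$. For $h_j\in(0,1/2)$, define
\[
\phi_j(y,z)=\zeta(z/h_j)\;\zeta\Big(\frac{\min_\omega|y-z\theta_j-\gamma_\omega(z)|}{R_jz}\Big)\qquad(0<z<1),
\]
and $\phi_j=0$ elsewhere. This function equals $1$ on the \emph{wire} $\Gamma_j=\Gamma(D_j)\cap\{z<h_j\}$ and vanishes outside $\Gamma(2D_j)$. It is locally Lipschitz off $K$, with $|\nabla\phi_j|\leq C_j/z$ and $C_j$ independent of $h_j$. Almost every line parallel to a coordinate axis misses $K$, and the slice of $\Gamma(2D_j)$ at height $z$ has measure at most $Cz^{d-1-\alpha}$. Therefore $\phi_j\in W^{1,a}(\Omega)$ and
\[
\|\phi_j\|_{W^{1,a}}^a\leq C_j\int_0^{2h_j}z^{d-1-\alpha-a}\,dz .
\]
Since $\alpha<d-a$, we can fix $h_j$ with $\|\phi_j\|_{W^{1,a}}\leq2^{-j}$.

\emph{Step 3: values at the ends of the wires.} Let $u\in W^{1,q}(\Gamma_j)$ and $\frac54r^n<h_j$. Fix a ball $B_j\subset Q(D_j)$ centered at $o_j=(\theta_j,1)$, and let $A_{j,n}(\omega)$ be the mean of $u\circ S_{\omega|n}$ over $B_j$. The set
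\[
\{(\gamma_\omega(z)+z\theta,z):\theta\in D_j,\ \tfrac34r^{n+1}<z<\tfrac54r^n\}\subset\Gamma_j
\]
contains $S_{\omega|n}(B_j)$ and $S_{\omega|n+1}(B_j)$. It is the image under $S_{\omega|n}$ of one of $2^{d-1}$ fixed domains, each bi-Lipschitz equivalent to a cylinder. A given point belongs to it with probability at most $r^{n\alpha}$. The Poincar\'e inequality and scaling give
\[
\E\Big[|A_{j,n+1}-A_{j,n}|^q+\|u\circ S_{\omega|n}-A_{j,n}\|^q_{L^q(B_j)}\Big]\leq C_j\,r^{n(q-d)}r^{n\alpha}\int_{\Gamma_j}|\nabla u|^q .
\]
The right side decays like $r^{n\beta}$. Hence $A_{j,n}$ converges, almost surely and in $L^q(\PP)$, to a limit $u_j$ that depends linearly and boundedly on $u$. Furthermore,
\begin{equation}\label{eq:tail}
\E|u_j-A_{j,n}|^q\leq C_j'\,r^{n\beta}\int_{\Gamma_j}|\nabla u|^q,
\end{equation}
and almost surely $u\circ S_{\omega|n}\to u_j(\omega)$ in $L^q(B_j)$. Also $S_{\omega|n}\to\pi(\omega)$ uniformly on $B_j$. Continuous maps preserve convergence in measure to a constant, so (3) holds whenever $P$ contains all the wires.

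\emph{Step 4: the tubes.} Let $e=\{i,j\}$ be an edge, $\ell=|o_i-o_j|$, and let $T_e(\delta)$ be the open $\delta$-neighborhood of $[o_i,o_j]$. Put
\[
\psi_e(x)=\min\big\{1,\big(3\ell^{-2}(x-o_i)\cdot(o_j-o_i)-1\big)_+\big\}.
\]
Since $R_i,R_j\leq\ell/4$, we can fix $\bar\delta_e\in(0,\ell)$ so small that $T_e(2\bar\delta_e)$ lies in $Q$, misses $Q(2D_l)$ for all $l\neq i,j$, meets $Q(D_i)$ only where $\psi_e=0$, and meets $Q(D_j)$ only where $\psi_e=1$.

For all sufficiently small $\delta$, depending on $e$, and all $v\in W^{1,q}(B_i\cup T_e(\delta)\cup B_j)$, the means of $v$ satisfy
\begin{equation}\label{eq:resistor}
\delta^{d-1}\ell^{1-q}\,|v_{B_i}-v_{B_j}|^q\leq C(d,q)\int_{B_i\cup T_e(\delta)\cup B_j}|\nabla v|^q .
\end{equation}
To see this, integrate along translates of $[o_i,o_j]$. The means over $B(o_i,\delta)$ and $B(o_j,\delta)$ differ by at most
\[
C\delta^{1-d}\int_{T_e(\delta)}|\nabla v|\leq C(\delta^{1-d}\ell^{q-1})^{1/q}\|\nabla v\|_{L^q(T_e(\delta))}.
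\]
The Poincar\'e inequality on a dyadic chain of concentric balls gives
\[
|v_{B(o_i,\delta)}-v_{B_i}|\leq C\log(1/\delta)\max\{1,\delta^{1-d/q}\}\,\|\nabla v\|_{L^q(B_i)},
\]
and similarly for $j$. The coefficient here is $o(\delta^{(1-d)/q})$ because $q>1$ and $d>1$. This proves \eqref{eq:resistor}.

Fix $\eps_e>0$ with $\sum_e\eps_e\leq1$. We choose distinct integers $n_e$ and define $\delta_e$ by
\begin{equation}\label{eq:tune}
\delta_e^{d-1}\ell^{1-q}=\kappa_e\,r^{n_e\beta}.
\end{equation}
We take $n_e$ so large that $\frac54r^{n_e}<\min\{h_i,h_j\}$, that $\delta_e<\bar\delta_e$ and \eqref{eq:resistor} holds for $\delta_e$, and that
\begin{equation}\label{eq:ne}
\kappa_e(C_i'+C_j')\,r^{n_e\beta}\leq\eps_e,\qquad C_e\,r^{n_e(d-a-\alpha)/a}\leq\eps_e .
\end{equation}
The constant $C_e$ appears in Step 6 and does not depend on $n_e$. Define
\[
P=\bigcup_j\Gamma_j\ \cup\ \bigcup_e\ \bigcup_{|w|=n_e}S_w(T_e(\delta_e)).
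\]
Then $W=\{u\in W^{1,a}(\Omega):u|_P\in W^{1,q}(P)\}$, with an equivalent norm.

\emph{Step 5: proof of (1).} Apply \eqref{eq:resistor} to $u\circ S_w$ and average over the words of length $n=n_e$. The sets $S_w(Q)$ are disjoint, so \eqref{eq:tune} gives
\[
\kappa_e\,\E|A_{i,n}-A_{j,n}|^q\leq C(d,q)\int_{P\cap\{z\in L_n\}}|\nabla u|^q .
\]
Different edges use disjoint intervals $L_n$. Summing over $e$, and using \eqref{eq:tail} with the first inequality in \eqref{eq:ne}, we obtain (1).

\emph{Step 6: proof of (2).} Assume $|f|\leq1$, and let $u^0=\sum_jf_j\phi_j\in W^{1,a}(\Omega)$. Fix $\chi_e\in C_c^\infty(T_e(2\bar\delta_e))$ with $0\leq\chi_e\leq1$ and $\chi_e=1$ on $T_e(\bar\delta_e)$. On each of the disjoint sets $S_w(T_e(2\bar\delta_e))$, $|w|=n_e$, define $u$ by
\[
u\circ S_w=(1-\chi_e)\,u^0\circ S_w+\chi_e\big(f_i+(f_j-f_i)\psi_e\big),
\]
and let $u=u^0$ elsewhere. Only $\phi_i$ and $\phi_j$ contribute to $u^0$ on these sets. Thus $(u-u^0)\circ S_w$ and its gradient are bounded on $T_e(2\bar\delta_e)$ by a constant depending only on $e$. There are $r^{-n_e\alpha}$ words, so the total correction for $e$ has $W^{1,a}$ norm at most $C_er^{n_e(d-a-\alpha)/a}\leq\eps_e$. Hence $u\in W^{1,a}(\Omega)$ and $|u|\leq1$.

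By the choice of $\bar\delta_e$, we still have $u=f_j$ on each wire $\Gamma_j$. The integral of $|\nabla u|^q$ over all the tubes of $e$ is at most
\[
C\,r^{-n_e\alpha}\,r^{n_e(d-q)}\,\ell\delta_e^{d-1}\,\big(|f_i-f_j|/\ell\big)^q=C\kappa_e|f_i-f_j|^q,
\]
with $C=C(d,q)$. Therefore $u\in W$ and $u_j=f_j$.
\end{proof}

\subsection{The lower bound}

We use the van Kampen--Flores theorem \cite[Theorem 5.1.1]{Ma}: for $N\geq1$, the $N$-skeleton of the $(2N+2)$-simplex admits no continuous injection into $\R^{2N}$.

\begin{theorem}\label{thm:lower}
Let $d\geq3$, $\Omega=(-2,2)^d$, $1<a<\min\{d,q\}$, and let $N$ be an integer with $1\leq N<q<\infty$. There is a measurable exponent with values $a$ and $q$, and $p_+=q$, for which the following holds. If $U\in W^k$ and $W\cap\{\Phi(x,U):\Phi\in C(\R^{d+k})\}$ is dense in $W$, then $k\geq2N+1$.
\end{theorem}

\begin{proof}
Let $X\subset\R^{2N+2}$ be the skeleton just mentioned. For $m\geq0$, let $X_m$ be a maximal $2^{-m}$-separated subset of $X$, so that $|X_m|\leq C2^{mN}$. Fix $0<\eps<q-N$. Our graph has vertices $(m,\xi)$ with $\xi\in X_m$. We join $(m,\xi)$ to $(m+1,\xi')$ when $|\xi-\xi'|\leq2^{2-m}$, and give this edge the weight $2^{m\eps}$. There are at most $C2^{mN}$ edges between levels $m$ and $m+1$. Take the exponent given by Proposition \ref{prop:graph}.

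For each $\xi\in X$, fix points $\xi_m\in X_m$ with $|\xi-\xi_m|\leq2^{-m}$. A function $f$ of finite energy changes by at most $2^{-m\eps/q}\mathcal E(f)^{1/q}$ along an edge between levels $m$ and $m+1$. If $|\xi-\xi'|\leq2^{-m}$, then $(m,\xi_m)$ is joined to $(m+1,\xi'_{m+1})$. It follows that $\hat f(\xi)=\lim_mf(m,\xi_m)$ exists, is continuous on $X$, and satisfies
\[
\|\hat f\|_\infty\leq\max_{\xi\in X_0}|f(0,\xi)|+C\mathcal E(f)^{1/q}.
\]
By part (1) of the proposition, every $u\in W$ thus defines, for almost every $\omega$, a function $\hat u_\omega\in C(X)$. It depends linearly on $u$, and $\E\|\hat u_\omega\|_\infty^q\leq C\|u\|_W^q$.

The coordinate functions $f(m,\xi)=\xi^l$, $1\leq l\leq2N+2$, have energy at most $C\sum_m2^{m(N+\eps-q)}<\infty$. By part (2), there are $u^l\in W$ with $\hat u^l_\omega(\xi)=\xi^l$. Choose continuous $\Phi_n^l$ with $\|\Phi^l_n(x,U)-u^l\|_W\leq2^{-n}$. By part (3) and the continuity of $\Phi_n^l$, for almost every $\omega$ we have
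\[
\lim_{n\to\infty}\Phi_n^l\big(\pi(\omega),\hat U_\omega(\xi)\big)=\xi^l\qquad\text{for all $\xi\in X$ and all $l$.}
\]
For such $\omega$, the continuous map $\hat U_\omega:X\to\R^k$ is injective. Hence $k\geq2N+1$.
\end{proof}

\section{Explicit networks for piecewise constant exponents}\label{sec:poly}

Let $d\geq2$. Consider a finite simplicial complex in $\R^d$ formed by closed $d$-simplices, called \emph{cells}, and their faces. Let $\Omega$ be the interior of its union, and let $p=p_T\in(1,\infty)$ in the interior of each cell $T$.

We use the following facts about the Sobolev $s$-capacity, $1<s<\infty$; see \cite{AH,EG}. A function of $W^{1,s}(\R^d)$ has Lebesgue points $s$-quasi everywhere ($s$-q.e.). Its Lebesgue values are continuous when restricted to the complement of an open set of arbitrarily small capacity. A convergent sequence has a subsequence that converges $s$-q.e. Sets of zero $s$-capacity have zero $s'$-capacity for $s'<s$. For $s<d$, sets of zero $\mathcal H^{d-s}$ measure have zero $s$-capacity. The relative interior of a simplex of codimension $m$ has zero $s$-capacity exactly when $m\geq s$.

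For $u\in W$, let $u_T\in W^{1,p_T}(\R^d)$ be an extension of $u|_T$, identified with its Lebesgue values. We use a bounded linear extension operator that preserves boundedness and gives support in a fixed ball. Since $T$ has positive density at each of its points, the values of $u_T$ on $T$ are determined q.e.\ by $u|_T$, and they commute with continuous operations on $u$.

\subsection{The subspace of approximable functions}

\begin{prop}\label{prop:SW}
Let $U\in W_b^k$, $k\geq0$. A function $u\in W$ belongs to $M(U)$ if, and only if, for all cells $T,T'$,
\[
u_T=u_{T'}\qquad\min\{p_T,p_{T'}\}\text{-q.e.\ on }T\cap T'\cap\{U_T=U_{T'}\}.
\]
\end{prop}

\begin{proof}
Let $Z$ be the set of functions satisfying the condition. It is a closed vector lattice that contains $M(U)$, and its bounded elements form a dense subalgebra. Number the cells $T_1,\dots,T_J$ so that their exponents satisfy $p_1\geq\dots\geq p_J$.

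Suppose that $g\in W_b$ vanishes on $T_1,\dots,T_{i-1}$ and that $f\in W^{1,p_i}_{\rm loc}(\R^d)$ is locally bounded. Then $fg\in W$, since $p\leq p_i$ on the remaining cells. If $f_n\to f$ in $W^{1,p_i}_{\rm loc}$ with uniform local bounds, then $f_ng\to fg$ in $W$. Taking $f_n$ smooth, we get
\begin{equation}\label{eq:mult}
g\in M(U)\Rightarrow fg\in M(U),\qquad g\in Z\Rightarrow fg\in Z .
\end{equation}
Define
\[
\Theta_i=\prod_{j<i}\big(|U-U_{T_j}|^2+\dist(\cdot,T_j)\big),\qquad
\vartheta_i=\prod_{j<i}\big(|U_{T_i}-U_{T_j}|^2+\dist(\cdot,T_j)\big).
\]
The function $\Theta_i$ vanishes on $T_1,\dots,T_{i-1}$. By induction on $i$, expanding the last square and using Lemma \ref{lem:M}(1) and \eqref{eq:mult}, we find $\Theta_i\in M(U)$. The function $\vartheta_i$ lies in $W^{1,p_i}_{\rm loc}(\R^d)$ and equals $\Theta_i$ a.e.\ on $T_i$.

We show by downward induction on $i$ that every bounded $u\in Z$ vanishing on $T_1,\dots,T_{i-1}$ lies in $M(U)$. This is trivial for $i=J+1$, and the case $i=1$ proves the proposition. We may assume $u\geq0$. The condition defining $Z$ gives, $p_i$-q.e.\ on $T_i$,
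\[
\vartheta_i=0\ \Longrightarrow\ u_{T_i}=0 .
\]
We now truncate as in the usual description of $W_0^{1,s}$ by capacities \cite[Chapter 9]{AH}. Choose an open set $O$ of small $p_i$-capacity outside which this implication holds and both functions are continuous. Choose $0\leq\chi\leq1$ with $\chi=1$ on $O$ and with small norm in $W^{1,p_i}(\R^d)$. For $\eps>0$, compactness gives $\delta>0$ such that $\vartheta_i\geq\delta$ on $\{x\in T_i\setminus O:u_{T_i}\geq\eps\}$. By \eqref{eq:mult},
\[
u'=(u-\eps)_+(1-\chi)\in Z,\qquad g=\Theta_i\,\frac{(u_{T_i}-\eps)_+(1-\chi)}{\max\{\vartheta_i,\delta\}}\in M(U).
\]
The difference $u'-g$ vanishes on $T_1,\dots,T_i$, so $u'\in M(U)$ by the induction hypothesis. Finally, $u'\to u$ in $W$ if we let $\chi\to0$ and then $\eps\to0$.
\end{proof}

\subsection{Construction of the inputs}

We first determine which cells are forced to share their values along a face.

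\begin{defi}
For a face $F$ of codimension $m\geq1$, let $\mathcal C(F)$ be the set of cells $T\supset F$ with $p_T\geq m$. We define an equivalence relation $\sim_F$ on $\mathcal C(F)$ by induction on $m$. If $m=1$, all its elements are equivalent. If $m\geq2$, the relation is generated by the pairs $T,T'\in\mathcal C(F)$ such that $T\sim_GT'$ for some face $G\supset F$ of codimension $m-1$. A subset of $\mathcal C(F)$ is \emph{saturated} if it is a union of classes.
\end{defi}

\begin{lemma}\label{lem:ties}
If $T\sim_FT'$ and $u\in W$, then $u_T=u_{T'}$ holds $\min\{p_T,p_{T'}\}$-q.e.\ on $F$.
\end{lemma}

\begin{proof}
Suppose that $f\in W^{1,s}(\R^d)$ has Lebesgue value $0$ at almost every point of a simplex $G$ of codimension less than $s$. Fix $y\in G$. For small $r$, the set $G\cap B(y,r)$ is a dilate of a fixed truncated cone, on which the trace operator is bounded. The Poincar\'e inequality for functions with zero trace on that cone gives
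\begin{equation}\label{eq:poinc}
r^{-d}\int_{B(y,r)}|f|\leq C_y\Big(r^{s-d}\int_{B(y,r)}|\nabla f|^s\Big)^{1/s}.
\end{equation}
As $r\to0$, the right side tends to $0$ for every $y$ if $s\geq d$, and for $\mathcal H^{d-s}$-almost every $y$ if $s<d$ \cite[Section 2.4]{EG}.

We claim that if $T\sim_FT'$ and $F$ has codimension $m$, then $u_T-u_{T'}$ has Lebesgue value $0$ at $\mathcal H^{d-m}$-almost every point of $F$. For $m=1$, this is the equality of the two traces of $u\in W^{1,1}(\Omega)$ on a common facet. For $m\geq2$ the property is transitive, so we may assume $T\sim_GT'$ as in the definition. The claim then follows from the induction hypothesis and \eqref{eq:poinc} with $s=m$.

Now let $s=\min\{p_T,p_{T'}\}$. If $s\leq m$, then $F$ has zero capacity. If $s>m$, apply \eqref{eq:poinc} once more, with $G=F$.
\end{proof}

Let $\lambda_v$ be the continuous function, affine on each cell, that equals $1$ at the vertex $v$ and $0$ at the other vertices. For a face $F$, put $\beta_F=\prod_{v\in F}\lambda_v$ and $D_F=\sum_{v\notin F}\lambda_v$. Note that $D_F$ vanishes exactly on $F$.

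For a saturated set $c\subset\mathcal C(F)$, we define $V_{F,c}$ by induction on the codimension $m$. If $m=1$, let $V_{F,c}=\beta_F$ when $c\neq\emptyset$, and $V_{F,\emptyset}=0$. If $m\geq2$, let
\begin{equation}\label{eq:V}
V_{F,c}=\frac1{D_F}\sum_GV_{G,c_G}.
\end{equation}
Here $G$ runs over the faces of codimension $m-1$ that contain $F$, and $c_G$ is the smallest saturated subset of $\mathcal C(G)$ containing $\{T\in c:T\supset G\}$. Rational functions of this kind are known in finite element theory as shadow forms or blow-up Whitney forms \cite{BG}. In \eqref{eq:V} they are glued together in a way dictated by the exponent.

\begin{lemma}\label{lem:V}
We have $V_{F,c}\in W_b$. On a cell $T\in\mathcal C(F)$, this function equals $\beta_F$ if $T\in c$, and $0$ otherwise.
\end{lemma}

\begin{proof}
Each $G$ in \eqref{eq:V} is spanned by $F$ and one more vertex $v$, and $\beta_G=\lambda_v\beta_F$. By induction, $0\leq V_{F,c}\leq\beta_F$, so $V_{F,c}$ vanishes on the cells that do not contain $F$. It is also locally Lipschitz outside the faces of codimension two.

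In the interior of a cell $T\supset F$, write $V_{F,c}=\beta_FR_{F,c}$. Then $0\leq R_{F,c}\leq1$, and for $m\geq2$,
\[
R_{F,c}=\sum_{v}\frac{\lambda_v}{D_F}\,R_{G,c_G},
\]
where $v$ runs over the vertices of $T$ outside $F$, and $G$ is spanned by $F$ and $v$. The weights $\lambda_v/D_F$ add up to $1$.

If $T\in\mathcal C(F)$, then $T\in\mathcal C(G)$ for these $G$, and the definition of $\sim_F$ shows that $T\in c_G$ exactly when $T\in c$. By induction, $R_{F,c}$ is the constant $1$ if $T\in c$, and $0$ otherwise. If $T\notin\mathcal C(F)$, then $p_T<m$, and $|\nabla(\lambda_v/D_F)|\leq C/\dist(\cdot,F)\in L^{p_T}(T)$. In both cases $\nabla R_{F,c}\in L^{p_T}(T)$, again by induction. Almost every line parallel to a coordinate axis misses the faces of codimension two, so $V_{F,c}\in W$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\Omega$ and $p$ be as at the beginning of this section, and let $\sigma$ be locally Lipschitz and non-polynomial.
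\begin{enumerate}
\item If $U$ is the list of the functions $V_{F,c}$, where $F$ is a face of codimension at least two and $c$ is a class of $\sim_F$, then $H_\sigma(U)$ is dense in $W$.
\item Shallow networks without extra inputs are dense in $W$ if, and only if, for every face $F$ of codimension $m\geq2$, all cells $T\supset F$ with $p_T>m$ are equivalent under $\sim_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:M}(2) and Proposition \ref{prop:SW}. Let $T\neq T'$ and $s=\min\{p_T,p_{T'}\}$. Up to a set of zero $s$-capacity, $T\cap T'$ is the union of the relative interiors of its faces $F$ of codimension $m<s$. For such a face, both cells lie in $\mathcal C(F)$.

If $T\sim_FT'$, every $u\in W$ satisfies the condition of Proposition \ref{prop:SW} on $F$, by Lemma \ref{lem:ties}. Otherwise $m\geq2$; let $c$ be the class of $T$. By Lemma \ref{lem:V}, the values of $V_{F,c}$ from $T$ and from $T'$ are $\beta_F>0$ and $0$ on the relative interior of $F$. With the inputs in (1), the condition is therefore empty there, which proves (1). Without extra inputs, $V_{F,c}$ violates the condition on a set of positive capacity. So ordinary networks are dense exactly when this second case never occurs, which is (2).
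\end{proof}

To finish, we absorb the extra inputs into the network. A network \emph{with skip connections} is one in which each neuron, and the output, may use the input and all earlier layers.

\begin{cor}\label{cor:deep}
Let $\Omega$ and $p$ be as at the beginning of this section. Let $\varsigma(t)=1/t$ for $t>0$ and $\varsigma(t)=0$ for $t\leq0$. Consider the networks with input $x$, activation $\varsigma$, skip connections and at most $Cd$ hidden layers, where $C$ is an absolute constant. Those that belong to $\Wp(\Omega)$ are dense in $\Wp(\Omega)$.
\end{cor}

\begin{proof}
We have $\varsigma(\varsigma(t))=t_+$ for all $t$, and
\[
\varsigma\big(\varsigma(t+1)-\varsigma(t+2)\big)=t^2+3t+2\qquad(t\geq0).
\]
So two layers compute a ReLU or, by polarization, the product of two nonnegative quantities. Each $\lambda_v$ extends to a continuous function on $\R^d$ with finitely many affine pieces. Such a function is computed by a ReLU network with $\lceil\log_2(d+1)\rceil$ hidden layers \cite[Theorem 2.1]{ABMM}. The products $\beta_F$ and the recursion \eqref{eq:V}, with $\varsigma(D_F)$ in place of $1/D_F$, take $O(d)$ further layers. Two more layers give every element of $H_{\rm ReLU}(U)$, with $U$ as in Theorem \ref{thm:poly}(1).
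\end{proof}

\end{document}
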